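\documentclass[journal]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\Qb}{{\mathbb{Q}}}
\newcommand{\M}{{\mathcal M}}

\begin{document}

\title{A short proof of Takahashi's theorem on the limits to estimation for ergodic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takahashi showed that every countable class of sequential estimators fails almost surely on some binary ergodic process of zero entropy. A short, self-contained proof is given. The Baire category theorem and a mixture of two measures replace the original cutting and stacking construction. The proof also shows that a generic stationary process has the required property, and that the estimators already fail on the probability of a single symbol.
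\end{abstract}

\section{Introduction}
Suppose that a binary ergodic process with unknown distribution \(P\) is observed one symbol at a time. We are given an accuracy, and may watch as long as we like before reporting an approximation of \(P\). Takahashi \cite{takahashi} proved that countably many such procedures cannot handle all ergodic processes, even if success is required only with positive probability. This paper gives a simpler proof of his theorem.

We use the notation of \cite{takahashi}. Put \(\Nb:=\{1,2,\ldots\}\), \(S:=\{0,1\}^*\) and \(\Omega:=\{0,1\}^{\Nb}\). A string \(x\in S\) has length \(|x|\), the cylinder \(\Delta(x)\) consists of the sequences that begin with \(x\), and \(P(x)\) abbreviates \(P(\Delta(x))\).

An \emph{estimator} is a partial function \(f\) from \(S\times\Nb\times S\) to \(\Qb\) that never revises an answer: if \(f(x,k,y)\) is defined, then \(f(x,k,z)=f(x,k,y)\) for every extension \(z\) of \(y\). For \(\omega\in\Omega\), the value \(f(x,k,\omega)\) is the answer given on the prefixes of \(\omega\), and it is undefined if no prefix receives an answer.

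\begin{theorem}[Takahashi \cite{takahashi}]\label{th-main}
For every countable set \(F\) of estimators there is an ergodic \(P\) of zero entropy such that, for all \(f\in F\),
\begin{equation}\label{eq-main}
\begin{aligned}
P(\omega\mid\forall x,k\ &f(x,k,\omega)\text{ is defined and}\\
&|P(x)-f(x,k,\omega)|<1/k)=0.
\end{aligned}
\end{equation}
\end{theorem}

In particular, \(F\) may be the set of all partial computable estimators. Our proof yields the following stronger form, in which ``residual'' refers to the weak topology (see Section~\ref{sec-category}).

\begin{corollary}[of the proof]\label{cor-generic}
For every countable set \(F\) of estimators, a residual set of stationary \(P\) are ergodic, have zero entropy, and satisfy, for all \(f\in F\),
\begin{equation}\label{eq-one}
\begin{aligned}
P(\omega\mid\forall k\ &f(1,k,\omega)\text{ is defined and}\\
&|P(1)-f(1,k,\omega)|<1/k)=0.
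\end{aligned}
\end{equation}
\end{corollary}

The only earlier proof of Theorem~\ref{th-main} that we know is the one in \cite{takahashi}. It turns estimates of the probabilities of runs of zeros into enumerations of upper bounds. It then builds \(P\) by cutting and stacking, diagonalizing against each estimator at each starting position. Ergodicity is obtained from the Lebesgue density theorem, and zero entropy from the Shannon--McMillan--Breiman theorem.

We need none of these steps. Instead we look at the probability that \(f\) gives a wrong answer, which is a lower semicontinuous function of \(P\). Mixing into \(P\) a tiny amount of another measure changes \(P(1)\), so every sample on which all answers were right now carries a wrong one. Thus the error probability is discontinuous at every \(P\) for which \(f\) has a positive chance of success. But a semicontinuous function is discontinuous only on a meager set.

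The ingredients are classical. The fact about semicontinuous functions goes back to Baire. The density of periodic measures and the genericity of ergodicity are due to Parthasarathy \cite{parthasarathy}, and the genericity of zero entropy to Sigmund \cite{sigmund70,sigmund71}. We include the short proofs of all that we use. Contamination by a small mixture is the device of Bahadur and Savage \cite{bahadur}, and here it plays the part of the long runs of zeros in \cite{takahashi}. For category arguments in other problems of inference, see Koplowitz, Steif and Nerman \cite{koplowitz} and Belot \cite{belot}.

\begin{remark}
A related result of B.~Weiss on estimating \(P(1)\) is reported without proof in \cite[Remark 3]{takahashi-note}. It gives quantitative bounds on the probability of success, which we do not obtain. However, it assumes that the estimators are consistent in probability for all ergodic processes. Theorem~\ref{th-main} and Corollary~\ref{cor-generic} allow arbitrary estimators, including those that may never answer.
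\end{remark}

\section{Baire Category}\label{sec-category}
Let \(T\) be the shift on \(\Omega\) and let \(\M\) be the convex set of \(T\)-invariant Borel probability measures. We give \(\M\) the weak topology, in which \(P_n\to P\) means that \(P_n(x)\to P(x)\) for all \(x\in S\). This topology is compact and metrizable. A set is \emph{residual} if it contains a countable intersection of dense open sets, and \emph{meager} if its complement is residual. Countable intersections of residual sets are residual, and by the Baire category theorem a residual subset of \(\M\) is nonempty.

The entropy of \(P\in\M\) is \(\lim_n H_n(P)/n=\inf_n H_n(P)/n\), where \(H_n(P):=-\sum_{|z|=n}P(z)\log P(z)\).

\begin{lemma}[Parthasarathy, Sigmund]\label{lem-ergodic}
The ergodic measures of zero entropy form a residual subset of \(\M\).
\end{lemma}
\begin{proof}
For a nonempty string \(w\), let \(P_w\in\M\) be the distribution of \(T^i(www\cdots)\), where \(i\) is uniform on \(\{1,\ldots,|w|\}\). These measures are dense in \(\M\). Indeed, given \(P\) and \(n\), let \(w\) be a concatenation of blocks of length \(n\) whose relative frequencies \(q(z)\) satisfy \(\sum_{|z|=n}|q(z)-P(z)|\leq1/n\). Let \(1\leq|x|\leq n\). For each \(j\leq n-|x|+1\), the proportion of blocks in which \(x\) occurs at position \(j\) is within \(1/n\) of \(P(x)\), by stationarity. Only \(|x|-1\) of the \(n\) positions in a block remain, so \(|P_w(x)-P(x)|\leq|x|/n\).

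Let \(A_{n,x}(\omega)\) be the proportion of \(i\in\{1,\ldots,n\}\) with \(T^i\omega\in\Delta(x)\). For \(m\in\Nb\) and \(x\in S\), consider the sets
\begin{gather*}
\{P\mid\exists n\ H_n(P)/n<1/m\},\\
\{P\mid\exists n\ \textstyle\int|A_{n,x}-P(x)|\,dP<1/m\}.
\end{gather*}
They are open, because for fixed \(n\) both quantities are continuous functions of finitely many \(P(z)\). They contain every \(P_w\), because \(H_n(P_w)\leq\log|w|\) and \(A_{|w|,x}=P_w(x)\) holds \(P_w\)-almost surely. Hence the intersection of all these sets is residual.

Any \(P\) in the intersection has zero entropy. If \(B\) is a Borel set with \(T^{-1}B=B\), then for all \(n\) and \(x\),
\[
P(B\cap\Delta(x))-P(B)P(x)=\int_B(A_{n,x}-P(x))\,dP.
\]
The right side can be made arbitrarily close to \(0\) by the choice of \(n\), so the left side is \(0\). Thus \(B\) is independent of every cylinder, and hence of itself. So \(P(B)\in\{0,1\}\) and \(P\) is ergodic.
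\end{proof}

\section{Proof of Theorem~\ref{th-main}}
The event in (\ref{eq-main}) is contained in the event in (\ref{eq-one}), and residual sets are nonempty. So Theorem~\ref{th-main} follows from Corollary~\ref{cor-generic}. Since \(F\) is countable, the corollary follows from Lemma~\ref{lem-ergodic} and the next lemma.

\begin{lemma}\label{lem-estimator}
For each estimator \(f\), the set of \(P\in\M\) that violate (\ref{eq-one}) is meager.
\end{lemma}
\begin{proof}
For \(t\in[0,1]\), let
\begin{align*}
G_t&:=\{\omega\mid\forall k\ |t-f(1,k,\omega)|<1/k\},\\
W_t&:=\{\omega\mid\exists k\ |t-f(1,k,\omega)|>1/k\},
\end{align*}
where an inequality counts as false if \(f(1,k,\omega)\) is undefined. These are disjoint Borel sets, and (\ref{eq-one}) says that \(P(G_{P(1)})=0\).

If \(t_n\to t\) and \(t_n\neq t\) for all \(n\), then
\begin{equation}\label{eq-key}
\omega\in W_t\cup G_t\ \Rightarrow\ \omega\in W_{t_n}\text{ for all large }n.
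\end{equation}
For \(\omega\in W_t\), keep the same \(k\). For \(\omega\in G_t\), take any \(k\) with \(2/k<|t_n-t|\).

For \(a\in\Qb\), let
\[
V_a:=\{P\in\M\mid P(W_{P(1)})>a\}.
\]
This set is open. Indeed, \(W_{P(1)}\) is the union of the cylinders \(\Delta(y)\) such that \(|P(1)-f(1,k,y)|>1/k\) for some \(k\). If \(P\in V_a\), then some finite union \(C\) of these cylinders has \(P(C)>a\). The finitely many strict inequalities involved persist for \(Q\) near \(P\). So \(C\subseteq W_{Q(1)}\) and \(Q(C)>a\), which gives \(Q\in V_a\).

Now suppose that \(P\) violates (\ref{eq-one}), and put \(t:=P(1)\). Since \(P(G_t)>0\), there is \(a\in\Qb\) with
\[
P(W_t)<a<P(W_t\cup G_t).
\]
In particular \(P\notin V_a\). Let \(R\) be the point mass at \(000\cdots\) or at \(111\cdots\), chosen so that \(R(1)\neq t\), and let
\[
Q_n:=(1-\tfrac1n)P+\tfrac1nR,\qquad t_n:=Q_n(1).
\]
Then \(Q_n\to P\) in \(\M\), \(t_n\to t\), and \(t_n\neq t\). By (\ref{eq-key}) and Fatou's lemma,
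\begin{align*}
\liminf_n Q_n(W_{t_n})&\geq\liminf_n\,(1-\tfrac1n)P(W_{t_n})\\
&\geq P(W_t\cup G_t)>a.
\end{align*}
Hence \(Q_n\in V_a\) for all large \(n\), and \(P\) lies on the boundary of \(V_a\). The boundary of an open set is closed and nowhere dense, and there are only countably many \(a\). This proves the lemma, and with it Corollary~\ref{cor-generic} and Theorem~\ref{th-main}.
\end{proof}

\begin{thebibliography}{9}
\bibitem{bahadur}
R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27:1115--1122, 1956.

\bibitem{belot}
G.~Belot. Absolutely no free lunches! arXiv:2005.04791, 2020.

\bibitem{koplowitz}
J.~Koplowitz, J.~E. Steif, and O.~Nerman. On Cover's consistent estimator. \emph{Scand. J. Statist.}, 22:395--397, 1995.

\bibitem{parthasarathy}
K.~R. Parthasarathy. On the category of ergodic measures. \emph{Illinois J. Math.}, 5(4):648--656, 1961.

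\bibitem{sigmund70}
K.~Sigmund. Generic properties of invariant measures for Axiom~A diffeomorphisms. \emph{Invent. Math.}, 11:99--109, 1970.

\bibitem{sigmund71}
K.~Sigmund. On the prevalence of zero entropy. \emph{Israel J. Math.}, 10:281--288, 1971.

\bibitem{takahashi}
H.~Takahashi. Computational limits to nonparametric estimation for ergodic processes. arXiv:1002.1559, 2010.

\bibitem{takahashi-note}
H.~Takahashi. Some limits to nonparametric estimation for ergodic processes. arXiv:1102.3241, 2011.
\end{thebibliography}

\end{document}
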